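# Beyond Invertible Filters: Sharp Recovery Thresholds for the Modified Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified nuclear norm (MNN) of Peng et al. is the nuclear norm of a filtered matrix. We determine when it gives exact recovery. For elliptic filters of order $k$ on a $d$-dimensional grid, such as gradients and Laplacians, we obtain two thresholds that are sharp up to constants. (1) Robust PCA succeeds for $\mu r$ up to $\min\{n_2/\log n_1,\ n_1/(\log n_1)^{1+k/d}\}$, with arbitrary error values and any corruption rate below $1/2$. (2) Completion of $n\times n$ matrices requires the sampling rate $(\mu r/(n\log n))^{1/(k+1)}$ when $d=2$, and $(\mu r/n)^{d/(d+2k)}$ when $d\ge3$. We also prove a Robust PCA guarantee for every filter and a completion guarantee for arbitrary linear transformations. Our lower bounds show that the completion rate previously stated for MNN is false.

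## I. Introduction

The nuclear norm (NN) is the standard convex tool for matrix completion (MC) [2] and Robust PCA (RPCA) [3]. Consider an $n_1\times n_2$ matrix with $n_1\ge n_2$, rank $r$ and incoherence $\mu$. The NN corrects a small constant fraction of randomly placed errors when $\mu r\lesssim n_2/\log^2n_1$ [3], and a larger fraction if their signs are random [11]. It completes the matrix from $O(\mu rn_1\log n_1)$ entries. This optimal rate was recently proved by Hariri [5] and, for square matrices, by Yan et al. [6], improving on [4].

Image data are also locally smooth. Correlated total variation [7], [8] exploits this by applying the NN to gradient maps. Peng, Luo, Cao, Xu and Meng [1] extended the idea to other transformations $A$:
$$\|X\|_{\rm MNN}=\|AX\|_* .$$
They state that MNN solves RPCA when $\mu r\lesssim n_2/\log^2n_1$ and the errors have random signs, and that it solves MC from $O(\mu rn_1^{5/4}\log n_1)$ entries.

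Neither rate depends on the transformation. However, difference, Sobel and Laplacian filters nearly annihilate slowly varying signals. Results for non-orthogonal measurements [9], [10] depend on conditioning and do not settle this case. We show that the near-kernel of $A$ changes both thresholds. Our contributions are as follows.

**Modeling:** We measure a transformation by the cost of inverting it outside a delocalized component. This cost stays finite for singular filters.

**Theory:** We prove RPCA and MC guarantees in terms of this cost, together with matching lower bounds. The RPCA theorem removes the random-sign assumption of [1] and allows every corruption rate below $1/2$. It enlarges the rank range for image gradients at every aspect ratio, and for every filter when the matrix is tall. The MC theorems replace the rate of [1] by the correct one.

**Operator:** For gradients, Laplacians and all other elliptic filters in dimension $d\ge2$, we find the order of both thresholds for square matrices, including the powers of the logarithm.

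## II. Modified Nuclear Norm

### A. Motivations

Write $n=n_1\ge\max\{n_2,3\}$, and let $A\in\mathbb R^{N\times n}$ with $N\le n^2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the spectral norm, and
$$[M]=\max\{\|M\|,\ \max_j\|Me_j\|_1\}.$$

A certificate for MNN completion is a nuclear-norm subgradient $Z$ at $AX_0$ such that $A^TZ$ is supported on the observed set. The proof in [1] makes $Z$ itself supported there. Passing from one condition to the other requires an inverse of $A$. We use the following substitute.

**Definition 1.** A *splitting at scale* $\ell\ge2$ is an identity $I=Q+A^TB$, where $Q$ is symmetric, $0\preceq Q\preceq I$, and $Q_{ii}\le1/\ell$ for all $i$.

Any such $Q$ satisfies $\|Qe_i\|_2^2\le1/\ell$ and $\|Q\|_\infty\le1/\ell$. Random sampling will control the delocalized part $Q$, and the regularizer will control the rest at a cost $[B]$.

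### B. Theoretical Guarantees

#### 1) Models

The MNN-RPCA and MNN-MC models of [1] are
$$\min_{X,S}\ \|AX\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad X+S=X_0+S_0,\tag{1}$$
$$\min_X\ \|AX\|_*\quad\text{s.t.}\quad\mathcal P_\Omega X=\mathcal P_\Omega X_0.\tag{2}$$

#### 2) Assumptions

**Assumption 1 (Incoherence).** The matrix $AX_0$ has rank $r\ge1$ and compact SVD $U\Sigma V^T$. With $\nu=\mu r$,
$$\|U^Te_i\|_2^2\le\frac{\nu}{n_1},\qquad\|V^Te_j\|_2^2\le\frac{\nu}{n_2},\qquad\|UV^T\|_\infty\le m:=\sqrt{\frac{\nu}{n_1n_2}}.$$

This is the hypothesis of [1], read with the customary squares, as in its proofs. It implies $\nu\ge1$.

**Assumption 2 (Random Support).** The set $\Omega$ contains each entry independently. In RPCA it is the corrupted set and has density $\rho$. In MC it is the observed set and has density $p$.

**Assumption 3 (Index $s$).** We have $[A]\le K$, and at each scale $2\le\ell\le\log^2n$ there is a splitting with $[B]\le K\ell^s$.

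A *filter* is the convolution on the grid $\mathbb Z_h^d$, where $n=h^d$, with a fixed, nonzero, finitely supported kernel $a:\mathbb Z^d\to\mathbb R^J$. Its symbol is $\hat a(\omega)=\sum_ya(y)e^{-i\omega\cdot y}$. The filter has *order* $k\in\{1,2,\dots\}$ if $|\hat a(\omega)|\le C|\omega|^k$. It is *elliptic* if also $|\hat a(\omega)|\ge c|\omega|^k$ on $[-\pi,\pi]^d$.

In statements about filters, $n$ is sufficiently large and constants may depend on the kernel. Rescaling $A$ only rescales $\lambda$ in (1) and has no effect on (2). Proposition 1 below shows that every filter has a finite index, and that elliptic filters have index $k/d$.

#### 3) Main Results

Assumption 2 is in force throughout.

**Theorem 1 (MNN-RPCA).**

(a) Given $K,s>0$ and $\rho_0<1/2$, there is $c>0$ with the following property. Let Assumptions 1 and 3 hold, let $\rho\le\rho_0$, and let $\lambda=\lambda_0/\sqrt{n_1}$ with $0<\lambda_0\le\min\{1,c/\sqrt\rho\}$. Suppose that
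$$\mu r\le c\min\Big\{\frac{n_2}{\log n_1},\ \frac{n_1}{(\log n_1)^{1+s}},\ \lambda_0^2n_2\Big\}.\tag{3}$$
Then, with probability at least $1-n^{-12}$, the pair $(X_0,S_0)$ is the unique solution of (1) for every $S_0$ supported on $\Omega$.

(b) Let $A$ be a filter of order $k$. Fix $\rho,\epsilon\in(0,1)$, let $n_2\ge n_1^\epsilon$, and give the errors independent uniform signs. There is $C$ such that, if
$$\nu\ge C\min\Big\{\frac{n_2}{\log n_1},\ \frac{n_1}{(\log n_1)^{1+k/d}}\Big\},$$
then some $X_0$ satisfying Assumption 1 has the following property. With probability at least $1-e^{-\sqrt{n_2}}$, there is no $\lambda>0$ for which $(X_0,S_0)$ solves (1).

For constant $\lambda_0$ and large $n$, the last term in (3) is inactive. For small $\rho$, the choice $\lambda=1/\sqrt{n_1}$ of [1] is allowed.

**Theorem 2 (MNN-MC, Arbitrary Transformation).** Let Assumption 1 hold, and let $(Q,B)$ be any splitting of $A$ at scale $\ell$. There is an absolute constant $C$ such that $X_0$ is the unique solution of (2) with probability at least $1-n^{-12}$ whenever
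$$p\ge C\beta\log n,\qquad\beta:=\frac1\ell+[A]^2\mu r\Big(\frac{[B]^2}{n_1}+\frac{\|B\|_F^2}{n_1n_2}\Big).$$

For $d\ge2$, put $\Lambda=\log n$ if $d=2$ and $\Lambda=1$ if $d\ge3$.

**Theorem 3 (MNN-MC, Sharp Threshold).** Let $A$ be a filter of order $k$ in dimension $d\ge2$, let $n_1=n_2=n$, and fix $\epsilon>0$. Define
$$p_c=\Big(\frac{\mu r}{\Lambda n}\Big)^{d/(d+2k)}.$$
There are $c,C>0$ such that the following hold for $C\le\nu\le n^{1-\epsilon}$.

(a) If $A$ is elliptic and $p\ge Cp_c$, each $X_0$ satisfying Assumption 1 is the unique solution of (2) with probability at least $1-n^{-11}$.

(b) If $p\le cp_c$, some $X_0$ satisfying Assumption 1 fails to solve (2) with probability at least $0.9$.

**Corollary 1 (Rectangular Matrices).** Let $A$ be elliptic of order $k$, with $d\ge2$, $s=k/d$ and $C\le\nu\le n_2$. Put
$$p_*=\max\{(\nu/n_1)^{1/(1+2s)},\ (\nu/n_2)^{1/\max\{1,2s\}}\}.$$
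The conclusion of Theorem 3(a) holds for $p\ge Cp_*\log^2n$. The conclusion of Theorem 3(b) holds for $p\le cp_*/\Lambda$.

**Remark 1.** Every zero-sum image kernel has order one, including the difference, Sobel and Laplacian kernels. By Theorem 3(b), each needs at least $cn^{3/2}/\sqrt{\log n}$ samples in the worst case, even for bounded $\mu r$. This disproves Theorem 2 of [1]. The failure consists of finitely many strict inequalities, so it survives a small perturbation making $A$ invertible. Likewise, Theorem 1(b) contradicts Theorem 1 of [1] when $k>d$. Our examples are rough matrices, so they do not conflict with the experiments on smooth data in [1].

**Remark 2.** For $A=I$, Theorem 2 is not new: [5], [6] obtain that rate without the bound on $UV^T$. Our use of symmetrization and contraction for the $\ell_1$ norm comes from Talagrand [12] and Cohen and Peng [13]. The successive independent masks in Appendix C follow Gross's golfing scheme [14]. The first example for Theorem 1(b) adapts the missed-row argument of [15].

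### C. Thresholds for Some Transformation Operators

**Proposition 1.** Every filter satisfies Assumption 3 with some $K,s$ independent of $n$. An elliptic filter of order $k$ has splittings with $[B]\le C\ell^{k/d}$ at all scales $2\le\ell\le n/2^d$.

For $n\times n$ matrices, Theorems 1 and 3 give the following orders, all sharp up to constants. Here the gradient stacks the $d$ forward differences.

| Filter | Largest $\mu r$ for RPCA | Samples for MC |
|---|---|---|
| Gradient, $d=2$ | $n/\log^{3/2}n$ | $n^{3/2}(\mu r/\log n)^{1/2}$ |
| Five- or nine-point Laplacian, $d=2$ | $n/\log^2n$ | $n^{5/3}(\mu r/\log n)^{1/3}$ |
| Squared Laplacian, $d=2$ | $n/\log^3n$ | $n^{9/5}(\mu r/\log n)^{1/5}$ |
| Gradient, $d=3$ | $n/\log^{4/3}n$ | $n^{7/5}(\mu r)^{3/5}$ |

Unfolded image stacks are usually tall. If $n_1\ge n_2\log^sn_1$, a filter of index $s$ tolerates $\mu r\le cn_2/\log n_1$, a logarithmic factor more than in [1]. If $n_2\le\sqrt{n_1}$, the image gradient needs only $O(\mu rn_1\log^2n_1)$ samples, polynomially fewer than in [1].

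## III. Conclusion

The recovery thresholds of MNN depend on how fast the symbol of the filter vanishes. This dependence is logarithmic for RPCA and polynomial for MC, and we have determined it for elliptic filters. Two gaps remain. Our MC bounds for rectangular matrices match only up to logarithms. For non-elliptic filters such as Sobel, our upper and lower bounds need not match.

## Appendix A. Verification of Assumption 3

**General filters.** Let $f$ be a nonzero trigonometric polynomial. There is $D$ such that, for $0<\tau<1$, the inequality $|f|<c\tau^D$ holds on at most a fraction $C(\tau+1/h)$ of the grid frequencies.

To see this, regard $f$ as a polynomial in $e^{i\omega_d}$, up to a monomial factor. Apply induction on $d$ to its leading coefficient. Then, for each value of the other variables, discard the points $e^{i\omega_d}$ within distance $\tau$ of a root.

Let $\kappa=\max|\hat a|^2$, and set
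$$Q=(I-A^TA/\kappa)^t,\qquad B=\kappa^{-1}A\sum_{i<t}(I-A^TA/\kappa)^i.$$
Then $I=Q+A^TB$, and $Q_{ii}$ is the grid average of $(1-|\hat a|^2/\kappa)^t$. Apply the preceding estimate to a nonzero component of $\hat a$, with $\tau=c'/\ell$ and $\ell\le c'h$. Taking $t=\lceil C\ell^{2D+1}\rceil$ gives $Q_{ii}\le1/(2\ell)+e^{-2\ell}\le1/\ell$.

Finally, $\|B\|\le Ct$, and each column of $B$ has at most $Ct^d$ nonzero entries. Hence $[B]\le Ct^{1+d/2}$, which is polynomial in $\ell$.

**Elliptic filters.** Fix a smooth even function $0\le\chi\le1$ that equals $1$ for $|\omega|\le1/2$ and $0$ for $|\omega|\ge1$. For $R\ge1$, let $P_R$ have symbol $\chi(R\omega)$, acting separately on each channel.

Let $L$ be the power of two in $[\ell^{1/d},2\ell^{1/d})$. Take $Q=P_L$, and let $B$ have symbol $(1-\chi(L\omega))\hat a/|\hat a|^2$. Then $I=Q+A^TB$. Counting frequencies gives $Q_{ii}\le(1/(\pi L)+1/h)^d\le1/\ell$.

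Suppose a symbol is supported in $|\omega|\le1/R$, and its derivatives of order $j$ are $O(MR^j)$. Integration by parts bounds its kernel on $\mathbb Z^d$ by $CMR^{-d}(1+|x|/R)^{-d-1}$. Its $\ell_1$ norm is therefore $O(M)$, also after periodization. This applies to

- $P_R$, with $M=1$;
- $P_RA$, with $M=R^{-k}$;
- $(\chi(R\omega)-\chi(2R\omega))\hat a/|\hat a|^2$, with $M=R^k$.

The symbol of $B$ is a fixed smooth function plus the last expressions for $R=1,2,4,\dots,L/2$. Thus
$$[P_R]\le C,\qquad[P_RA]\le CR^{-k},\qquad[B]\le CL^k.\tag{4}$$
This proves Proposition 1. ∎

With $\nabla$ the discrete gradient, the same symbols also give
$$\|(I-P_R)B\|\le CR^k,\qquad\|\nabla B^T\|\le CL^{k-1},\qquad\|\nabla Qe_i\|_2^2\le\frac{C}{L^2\ell},\tag{5}$$
$$\|B\|_F^2\le Cn\sum_{R=1,2,4,\dots,L}R^{2k-d}.\tag{6}$$

## Appendix B. The Proof of the MNN-RPCA Theorem

### A. Mathematical Prerequisites

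Put $q=12\log n$ and $\mathbb E_qZ=(\mathbb E|Z|^q)^{1/q}$. Then $\mathbb P(|Z|>e\,\mathbb E_qZ)\le n^{-12}$. Taking a maximum of at most $n^3$ variables costs only a constant factor in $\mathbb E_q$. Entrywise products are written $\circ$.

We use the following known results. Matrix dimensions are at most $n^2$, and $G,G'$ are independent standard Gaussian arrays.

**(P1)** Bernstein [16]. Let $X_i$ be independent centered matrices with $\|X_i\|\le R$. If both $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$ are at most $\sigma^2$, then $\mathbb E_q\|\sum X_i\|\le C(\sigma\sqrt q+Rq)$.

**(P2)** [17, Thm. A.1]. If $W$ has independent columns, then
$$\mathbb E_q\|W\|\le\|\mathbb EWW^T\|^{1/2}+C\sqrt q\,\mathbb E_q\max_j\|We_j\|_2.$$

**(P3)** Gaussian concentration [20]. If $f$ is real and $\kappa$-Lipschitz, then $\mathbb P(|f(G)-\mathbb Ef(G)|>t)\le2e^{-t^2/(2\kappa^2)}$.

**(P4)** Maurey–Pisier [18, Thm. 2.2]. If $f$ is a Lipschitz vector-valued map with $\mathbb Ef(G)=0$, and $\Phi$ is convex, then $\mathbb E\Phi(f(G))\le\mathbb E\Phi(\frac\pi2f'(G)G')$.

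**(P5)** [19, Thm. 3.1], combined with (P3). If a fixed $0/1$ matrix $D$ has rows and columns of Euclidean norm at most $\sigma$, then $\mathbb E_q\|D\circ G\|\le C(\sigma+\sqrt q)$.

**(P6)** Contraction [20, Thm. 4.12]. For independent uniform signs $\varepsilon_i$ and any bounded set of vectors $t$,
$$\mathbb E_q\sup_t\Big|\sum\varepsilon_i|t_i|\Big|\le2\,\mathbb E_q\sup_t\Big|\sum\varepsilon_it_i\Big|.$$

Let $\mathcal P_{T^\perp}W=(I-UU^T)W(I-VV^T)$ and $\mathcal P_T=\mathcal I-\mathcal P_{T^\perp}$. Put $Y_0=A^TUV^T$, so that $\|Y_0\|_\infty\le[A]m$. The subgradient inequality reads
$$\|A(X_0+H)\|_*-\|AX_0\|_*\ge\langle Y_0,H\rangle+\|\mathcal P_{T^\perp}AH\|_*.\tag{7}$$

Set $\xi_i=UU^TAe_i$ and $\zeta_j=(I-VV^T)e_j$. For every $W$,
$$(A^T\mathcal P_TW)_{ij}=\langle\xi_i\zeta_j^T,W\rangle+(A^TWVV^T)_{ij}.\tag{8}$$
Assumption 1 gives $\|\xi_i\|_2\le[A]\sqrt{\nu/n}$ and $\|\xi_i\|_\infty\le[A]\nu/n$. Since $\|\zeta_j\|_2\le1$,
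$$\|B^T\xi_i\zeta_j^T\|_F\le[A][B]\sqrt{\nu/n},\qquad\|B^T\xi_i\zeta_j^T\|_\infty\le[A][B]\nu/n.\tag{9}$$

### B. Reduction to a Dual Norm

For $\eta>0$, define the norm
$$\mathcal N(H)=\|H\|_1+\eta^{-1}\|\mathcal P_{T^\perp}AH\|_*.$$
Its dual norm satisfies
$$\mathcal N^*(F+A^TW)\le\|F+A^T\mathcal P_TW\|_\infty+\eta\|W\|.\tag{10}$$

**Lemma 1.** Let $\delta$ be the indicator of a Bernoulli set $\Omega$ of density $p$. Let $\varepsilon$ be an independent matrix of uniform signs, and put $\Delta=4e\,\mathbb E_q\mathcal N^*(\delta\circ\varepsilon)$. With probability at least $1-n^{-12}$, every $H$ satisfies
$$\big|\,\|\mathcal P_\Omega H\|_1-p\|H\|_1\big|\le\Delta\,\mathcal N(H).$$
If $\Delta\le p/2$, then on the same event
$$\mathcal P_\Omega H=0\quad\Longrightarrow\quad\eta\|H\|_1\le\|\mathcal P_{T^\perp}AH\|_*.\tag{11}$$

*Proof.* Take suprema over $\mathcal N(H)\le1$. Symmetrization, followed by (P6) conditionally on $\delta$, gives
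$$\mathbb E_q\sup\Big|\sum(\delta_{ij}-p)|H_{ij}|\Big|\le2\,\mathbb E_q\sup\Big|\sum\varepsilon_{ij}\delta_{ij}|H_{ij}|\Big|\le4\,\mathbb E_q\mathcal N^*(\delta\circ\varepsilon).$$
Markov's inequality proves the first claim. Rearranging it proves (11). ∎

For RPCA, take $\eta=\lambda$ and density $\rho$. Every $S_0$ supported on $\Omega$ satisfies
$$\|S_0-H\|_1-\|S_0\|_1\ge\|H\|_1-2\|\mathcal P_\Omega H\|_1.$$
By (7) and Lemma 1, moving to $(X_0+H,S_0-H)$ increases the objective by at least
$$\lambda\,\mathcal N(H)\Big(1-2\rho-2\Delta-\frac K{\lambda_0}\sqrt{\frac\nu{n_2}}\Big).\tag{12}$$
It therefore suffices to make $\Delta$ small. By Jensen's inequality, $\Delta\le C\,\mathbb E_q\mathcal N^*(R_0)$, where $R_0=\delta\circ G$.

### C. Multiscale Construction of the Dual Variables

Fix $\theta\in(0,1/2]$ and let $j_*=\lceil\log_2q\rceil$. For $0\le j\le j_*$, define
$$\ell_j=2^j\ell_0,\qquad\theta_j=\theta\big(2^{-j/4}+2^{-(j_*-j)s/2}\big),\qquad\pi_j=\sqrt2\,e^{-\ell_j\theta_j^2/16}.$$
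Below, $C$ depends only on $K,s$, while $C'$ may also depend on $\theta$. Since $\ell_j\theta_j^2\ge\theta^2\ell_02^{j/2}$, a large constant $\ell_0=\ell_0(\theta,s)\ge\theta^{-2}$ gives
$$\sum_{j<j_*}\theta_j\le C\theta,\qquad\sum_{j<j_*}\ell_{j+1}^s\pi_j\le\theta,\qquad\sum_{j<j_*}\frac{\ell_{j+1}^s}{\theta_j}\le C'q^s.\tag{13}$$

Condition (3) forces $n\ge1/c$, so we may assume $\ell_{j_*}\le\log^2n$. Let $(Q_j,B_j)$ be the splitting at scale $\ell_j$. Define recursively, with entrywise soft thresholding,
$$Z_j=Q_jR_j,\qquad R_{j+1}=\operatorname{sgn}(Z_j)\circ(|Z_j|-\theta_j)_+ .$$
Since $R_j=Z_j+A^TB_jR_j$, telescoping gives $R_0=F+A^TW$, where
$$F=\sum_{j<j_*}(Z_j-R_{j+1})+Z_{j_*},\qquad W=\sum_{j\le j_*}B_jR_j.$$

Given $\delta$, each $R_j$ is an odd function of $G$ that acts column by column and is $1$-Lipschitz in Frobenius norm. Each entry of $Z_j$ is therefore centered and $\ell_j^{-1/2}$-Lipschitz. By (P3) and (13),
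$$\mathbb E_q\|F\|_\infty\le C\theta+C\sqrt{q/\ell_{j_*}}\le C\theta.\tag{14}$$

**Lemma 2.** For $j<j_*$ and every fixed matrix $y$,
$$\mathbb E_q\langle y,R_{j+1}\rangle\le C\Big(\sqrt q\,\pi_j\|y\|_F+\frac{q\|y\|_\infty}{\theta_j}\Big),\qquad\mathbb E_q\|R_{j+1}\|\le C\Big(\pi_j\sqrt n+\frac{\sqrt q}{\theta_j}\Big).$$

*Proof.* Condition on $\delta$, and let $D$ be the indicator matrix of $|Z_j|\ge\theta_j$.

The Jacobian of $R_{j+1}$ is a contraction whose rows vanish off the support of $D$. Given $G$, the Gaussian array $R_{j+1}'(G)G'$ thus has covariance dominated by that of $D\circ G'$. Adding an independent Gaussian makes the covariances equal. By Jensen's inequality and (P4), every seminorm $|\cdot|_\diamond$ satisfies
$$\mathbb E_q|R_{j+1}|_\diamond\le\tfrac\pi2\,\mathbb E_q|D\circ G'|_\diamond.\tag{15}$$

Let $\psi(t)=\min\{1,(2|t|/\theta_j-1)_+\}$, so that $D\le\psi(Z_j)$ entrywise. The variable $\|y\circ\psi(Z_j)\|_F$ is $2\|y\|_\infty/\theta_j$-Lipschitz in $G$. Its second moment is at most $\pi_j^2\|y\|_F^2$, by (P3) at level $\theta_j/2$. Another application of (P3) gives
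$$\mathbb E_q\|D\circ y\|_F\le\pi_j\|y\|_F+C\sqrt q\,\|y\|_\infty/\theta_j.\tag{16}$$

Given $G$, the variable $\langle y,D\circ G'\rangle$ is Gaussian with standard deviation $\|D\circ y\|_F$. Thus (15) and (16) prove the first claim. For the second, use (15) and (P5), and apply (16) to the indicator of each row and each column. ∎

### D. Proof of Theorem 1(a)

We bound the remaining terms of (10). By (P1) and (P5), $\mathbb E_q\|R_0\|\le C(\sqrt{\rho n}+\sqrt q)$. Lemma 2 and (13) then give
$$\lambda\,\mathbb E_q\|W\|\le C\theta+C'\big(\lambda_0\sqrt\rho+q^{s+1/2}/\sqrt n\big).$$

For the first term of (8), combine (9), (13), Lemma 2 and the bound $\mathbb E_q\langle y,R_0\rangle\le C\sqrt q\|y\|_F$. This yields
$$\mathbb E_q\langle\xi_i\zeta_l^T,W\rangle\le C'\big(\sqrt{q\nu/n}+q^{1+s}\nu/n\big).$$

The second term of (8) is an entry of $(R_0-F)VV^T$. The columns of $F$ are independent and symmetric, so inserting independent column signs does not change its law. Also $\|VV^Te_l\|_2^2\le\nu/n_2$. Khintchine's inequality and (14), together with the Gaussian bound for $R_0$, show that each entry has $\mathbb E_q$ at most $C\sqrt{q\nu/n_2}$.

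Combining these estimates,
$$\Delta\le C\theta+C'\Big(\lambda_0\sqrt\rho+\sqrt{\frac{q\nu}{n_2}}+\frac{q^{1+s}\nu}{n}+\frac{q^{s+1/2}}{\sqrt n}\Big).$$
Choose $\theta$ small in terms of $1-2\rho_0$, and then choose $c$ small. Expression (12) is then positive for every $H\ne0$. ∎

### E. Proof of Theorem 1(b)

Fix an integer $D_0$ larger than the diameter of the support of $a$. If $x$ is the indicator of $M$ grid points at mutual distance at least $D_0$, then
$$\|Ax\|_2=\|a\|_2\|x\|_2,\qquad\|Ax\|_\infty^2\le\|Ax\|_2^2/M.\tag{17}$$

Both examples have the form $X_0=xv^T$ with $\|v\|_2=1$. Writing $u=Ax/\|Ax\|_2$, Assumption 1 holds with $\nu=Cn_1n_2\|u\|_\infty^2\|v\|_\infty^2$.

Let $t=\lfloor\log n_2/(2\log(2/\rho))\rfloor$, which is of order $\log n_1$. Any given set of at most $t$ entries is corrupted with prescribed signs with probability at least $n_2^{-1/2}$. Among $n_2$ disjoint such sets, this happens at least once with probability at least $1-e^{-\sqrt{n_2}}$.

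*The term $n_2/\log n_1$.* Take $x$ as in (17) with $M\ge cn_1$. Let $v$ equal $t^{-1/2}$ on $t$ coordinates. Then $\nu\le Cn_2/t$.

Choose signs $\sigma_i$ with $\sigma_i\langle u,Ae_i\rangle\le0$. With the stated probability, some row $i$ is corrupted with sign $\sigma_i$ on the whole support of $v$. Replace $x$ by $x+\tau\sigma_ie_i$ for small $\tau>0$. The nuclear norm increases by at most $O(\tau^2)$, while the $\ell_1$ norm of the error decreases by $\tau\sqrt t$. The objective therefore decreases for every fixed $\lambda>0$ once $\tau$ is small.

*The term $n_1/(\log n_1)^{1+k/d}$.* Fix a smooth function $\varphi\ge0$ supported in $(-1,1)^d$, with $\varphi(0)=1$. Put $L=\lfloor t^{1/d}/2\rfloor$ and $x_1=\varphi(\cdot/L)$. Then $x_1$ has at most $t$ nonzero entries, and $\|x_1\|_1\asymp L^d$. The kernel annihilates polynomials of degree below $k$, so Taylor's formula gives $\|Ax_1\|_\infty\le CL^{-k}$.

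Let $x_2$ be the indicator of $M=\lfloor L^k\|x_1\|_1\rfloor$ points at distance at least $D_0$ from each other and from the support of $x_1$. Take $x=x_1+L^{-k}x_2$, and let $v$ be constant and positive. Then $\|u\|_\infty^2\le C/M$, so $\nu\le Cn_1/t^{1+k/d}$.

With the stated probability, some column $j$ of $S_0$ is negative on the whole support of $x_1$. Consider the feasible pair
$$X=x(v-\tau e_j)^T,\qquad S=S_0+\tau xe_j^T.$$
For small $\tau>0$, the nuclear norm strictly decreases. Moreover,
$$\|S\|_1-\|S_0\|_1\le\tau\big(L^{-k}M-\|x_1\|_1\big)\le0.\qquad∎$$

## Appendix C. The Proofs of the MNN-MC Theorems

### A. Proof of Theorem 2

Since $(A^TB)_{ii}\ge1/2$, we have $[A]\,\|Be_i\|_2\ge1/2$ for every $i$. Hence $[A][B]\ge1/2$ and $1/n_2\le\nu/n_2\le4\beta$.

Take $\eta=2[A]m$, and split $E=\delta\circ\varepsilon$ as $QE+A^TBE$. By (8), (9) and $A^TB=I-Q$, every entry of $QE+A^T\mathcal P_TBE$ has the form $\langle y,E\rangle$ with $\|y\|_F^2\le C\beta$ and $\|y\|_\infty\le C\beta$.

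The matrix $\eta BE=\eta\sum E_{ij}Be_ie_j^T$ has variance parameter at most
$$\eta^2p\,(n_2[B]^2+\|B\|_F^2)\le4p\beta.$$
Its summands have norm at most $\eta[B]\le2\sqrt{\beta/n_2}\le4\beta$.

Now (P1) and (10) give $\Delta\le C(\sqrt{pq\beta}+q\beta)\le p/2$. By (7) and (11), every feasible perturbation $H$ increases the objective by at least $\eta\|H\|_1/2$. ∎

### B. A Key Lemma for Theorem 3(a)

Write $z=p_c$, $s=k/d$ and $\theta=z^{1/(4d)}$. Then
$$nm^2=\nu/n=\Lambda z^{1+2s},\qquad z^s\le\theta^4,\qquad\theta\le n^{-c}.\tag{18}$$
We use the elliptic splittings of Appendix A. All $n^{o(1)}$ factors below are uniform in $X_0$, $\nu$ and the step of the construction.

Call a random $n\times n$ matrix $E$ *$M$-tame* if every fixed linear map $\Phi$ from matrices into $\mathbb R^N$ satisfies
$$\mathbb E_q\|\Phi E\|_2\le M\Big(z^{-1/2}\|\Phi\|_F+z^{-1}\max_{i,j}\|\Phi(e_ie_j^T)\|_2\Big).$$
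Applying (P1) conditionally gives the following source of tame matrices.

**(T)** Suppose $\alpha$ has independent centered entries whose variances and absolute values are at most $n^{o(1)}/z$. If $\Psi$ is an independent random linear map on matrices, then $\Psi\alpha$ is $n^{o(1)}\mathbb E_q[\Psi]$-tame. Here $[\Psi]$ is computed on vectorized matrices.

Let $P=P_R$ with $R=\theta^{-2}$. Let the columns of $O$ be the left singular vectors of $PU$ with singular value at least $\theta$. Put $\Pi=OO^T$ and $\Gamma=I-P\Pi$. By (4) and Assumption 1,
$$\|\Gamma\|\le2,\qquad\|(I-\Pi)PU\|\le\theta,\qquad\|O^Te_i\|_2\le C\theta^{-1}\sqrt{\nu/n}.\tag{19}$$

**Lemma 3.** Let $E$ be $M$-tame with independent columns. Let $B$ come from the splitting at a scale $1/z\le\ell\le n^{o(1)}/z$. Then
$$A^TBE=F+A^T\mathcal P_{T^\perp}\Gamma BE,\qquad\mathbb E_q\|F\|_\infty\le n^{o(1)}\theta M,$$
and
$$\mathbb E_q\|BE\|\le\|\mathbb E\,BEE^TB^T\|^{1/2}+n^{o(1)}\theta M/m.$$

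*Proof.* The identity holds with $F=A^TP\Pi BE+A^T\mathcal P_T\Gamma BE$. By (8), $F_{ij}=\langle y,E\rangle$, where
$$y=B^T\Pi PAe_i\,\zeta_j^T+B^T(I-\Pi P)\xi_i\,\zeta_j^T+(I-Q)e_i(VV^Te_j)^T.$$
We bound the three summands, using $[B]\le n^{o(1)}z^{-s}$.

For the first, (4) and (19) give $\|O^TPAe_i\|_2\le C\theta\sqrt{\nu/n}$. Hence $\|\Pi PAe_i\|_\infty\le C\nu/n$.

For the second, write $I-\Pi P=(I-P)+(I-\Pi)P$. Since $\xi_i$ lies in the range of $U$, (5) and (19) give
$$\|B^T(I-\Pi P)\xi_i\|_2\le C(z^{-s/2}+\theta[B])\sqrt{\nu/n},\qquad\|(I-\Pi P)\xi_i\|_\infty\le\frac{C\nu}{\theta n}.$$

The third summand has Frobenius norm at most $\sqrt{\nu/n}$ and entries at most $\nu/n$.

By (18), these bounds give $\|y\|_F\le n^{o(1)}\theta\sqrt z$ and $\|y\|_\infty\le n^{o(1)}\theta z$. Tameness now bounds $F$.

Next, (6) gives $\|B\|_F\le n^{o(1)}\theta^2z^{-s}\sqrt n$. Also $(nz)^{-1/2}\le z^s\sqrt\Lambda$ by (18). Tameness therefore yields
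$$\mathbb E_q\|BEe_j\|_2\le M\big(z^{-1/2}\|B\|_F+z^{-1}[B]\big)\le n^{o(1)}\theta M/m.$$
The last claim follows from (P2). ∎

### C. Construction of the Dual Variables for Theorem 3(a)

Fix a large constant $C_0\ge1$. The constants denoted by $C$ below do not depend on it. We use independent Bernoulli masks whose densities sum to at most $4C_0z$. For $p\ge4C_0z$, their union can be coupled inside $\Omega$.

**Step 1: a sampling inequality.** Take a mask of density $z$, and let $E$ be its product with independent signs. By (T), $E$ is $n^{o(1)}z$-tame. Use the scale $\ell=q^2/z$, and set $\eta=mq^{-2s-1}$.

By (P1), $\mathbb E_q\|QE\|_\infty\le Cz/\sqrt q$. By (18),
$$\|\mathbb E\,BEE^TB^T\|^{1/2}\le[B]\sqrt{nz}\le Cq^{2s}z\sqrt\Lambda/m.$$
Lemma 3 and (10) give $\mathbb E_q\mathcal N^*(E)=o(z)$. Hence (11) holds with this $\eta$, with probability at least $1-n^{-12}$.

**Step 2: the initial residual.** We construct $Y_1$ such that
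$$\max_{i,j}\mathbb E\,Y_1(i,j)^2\le Cm^2/\Lambda,\qquad\mathbb E_q\|Y_1\|_\infty\le n^{o(1)}\theta^{-1/2}m.\tag{20}$$
For $d\ge3$, take $Y_1=Y_0$.

For $d=2$, we gain the logarithm by using pairs of nearby samples. Let $w$ be the probability distribution proportional to $|y|^{-2}$ on the lattice annulus
$$R_-:=z^{-15/32}\le|y|\le R_+:=z^{-31/64}.$$
Its normalizing constant is of order $\log n$. Take masks $\delta,\delta'$ of density $p_0=C_0z$, and define
$$\widetilde Ye_j=p_0^{-2}\sum_{x,y}w(y)\,\delta_{x,j}\,\delta'_{x+y,j}\,Y_0(x,j)\,(e_x-e_{x+y}).$$
This matrix is supported on $\Omega$. Its mean is $Y_0-w*Y_0$, where the convolution acts on each column.

The kernel $a$ has zero sum, and a unit shift changes $w$ by at most $C/R_-$ in $\ell_1$. Since $Y_0=A^TUV^T$, it follows that
$$\|w*Y_0\|_\infty\le Cm/R_-\le C\theta m.$$

Put $E_0=\mathbb E\widetilde Y-\widetilde Y$. Use the splitting $(Q_0,B_0)$ at scale $1/z$, and set $Y_1=Q_0E_0$. Then
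$$Y_0=\widetilde Y+w*Y_0+A^TB_0E_0+Y_1.\tag{21}$$

Let $\alpha=\delta/p_0-1$ and $\alpha'=\delta'/p_0-1$. Expand each centered pair weight as $\alpha_{x,j}\alpha'_{x+y,j}+\alpha_{x,j}+\alpha'_{x+y,j}$. Distinct monomials are orthogonal. Also $\|f-f(\cdot+y)\|_2\le C|y|\,\|\nabla f\|_2$ for every vector $f$. Therefore
$$\mathbb E\langle f,E_0e_j\rangle^2\le Cm^2\|\nabla f\|_2^2\Big(\frac{\sum_yw(y)^2|y|^2}{p_0^2}+\frac{R_+^2}{p_0}\Big)\le\frac{Cm^2\|\nabla f\|_2^2}{p_0^2\log n}.$$
Taking $f=Q_0e_i$ and using (5) gives the first bound in (20). Taking $f=B_0^Tg$ with $\|g\|_2=1$ gives
$$\|\mathbb E\,B_0E_0E_0^TB_0^T\|\le\frac{Cnm^2z^{1-2s}}{p_0^2\log n}=\frac C{C_0^2}.\tag{22}$$

To check tameness, write
$$-E_0=\alpha\circ Y_0\circ\frac{w*\delta'}{p_0}+Y_0\circ(w*\alpha')-\alpha'\circ\frac{w*(\delta\circ Y_0)}{p_0}-w*(\alpha\circ Y_0).$$
Each term has the form required in (T). By (P1),
$$\mathbb E_q\|w*\delta/p_0\|_\infty\le C(1+q\|w\|_\infty/p_0)\le Cqz^{-1/16}=Cq\theta^{-1/2},$$
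and the same holds for $\delta'$. Thus $E_0$ is $n^{o(1)}\theta^{-1/2}m$-tame. Applying this to the rows of $Q_0$ gives the second bound in (20).

**Step 3: removing the residual.** For $1\le t\le t_*:=\lceil4\sqrt{\log n}\rceil$, take a new mask $\delta^{(t)}$ of density $p_t=C_0z2^{-t}$. Use the splitting $(Q_t,B_t)$ at scale $\ell_t=4^t/z$, noting that $4^{t_*}=n^{o(1)}$. Define
$$E_t=(1-\delta^{(t)}/p_t)\circ Y_t,\qquad Y_{t+1}=Q_tE_t.$$
Then $Y_t-E_t$ is supported on $\Omega$, and $E_t=Y_{t+1}+A^TB_tE_t$. Every $E_t$, including $E_0$, has independent columns.

Let $v_t=\max_{i,j}\mathbb E\,Y_t(i,j)^2$. For $t\ge1$, the entries of $E_t$ are centered and uncorrelated, with variance at most $v_t/p_t$. Hence $v_{t+1}\le v_t/(p_t\ell_t)\le2^{-t}v_t$. By (18) and (20),
$$\|\mathbb E\,B_tE_tE_t^TB_t^T\|\le\frac{n[B_t]^2v_t}{p_t}\le\frac C{C_0}\,2^{(4s+1)t-t(t-1)/2}.\tag{23}$$

Let $m_t=\mathbb E_q\|Y_t\|_\infty$. Applying (P1) conditionally gives $m_{t+1}\le Cq2^{-t/2}m_t$, and so
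$$m_{t+1}\le(Cq)^t2^{-t^2/4}m_1.$$
It follows that $m_t\le n^{o(1)}m_1$ for all $t$, and that $m_{t_*+1}\le m_1/n$. By (T), each $E_t$ is $n^{o(1)}\theta^{-1/2}m$-tame.

**Step 4: dual verification.** Let $W=\sum_tB_tE_t$, including $t=0$ when $d=2$. Telescope Step 3, add (21) when $d=2$, and apply Lemma 3 to every summand. We obtain
$$Y_0=Y_\Omega+F+A^T\mathcal P_{T^\perp}\Gamma W,$$
where $Y_\Omega$ is supported on $\Omega$. The matrix $F$ collects the errors from Lemma 3, the last residual $Y_{t_*+1}$ and, when $d=2$, the term $w*Y_0$. By Lemma 3, (22) and (23),
$$\mathbb E_q\|F\|_\infty\le n^{o(1)}\theta^{1/2}m=o(\eta),\qquad\mathbb E_q\|W\|\le C/\sqrt{C_0}+o(1).$$

Choose $C_0$ large. With probability at least $1-3n^{-12}$, we have (11), $\|F\|_\infty\le\eta/4$ and $\|\Gamma W\|\le1/4$. On this event, $\mathcal P_\Omega H=0$ implies
$$|\langle Y_0,H\rangle|\le\tfrac12\|\mathcal P_{T^\perp}AH\|_*.$$
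By (7) and (11), the objective increases by at least $\eta\|H\|_1/2$. This proves Theorem 3(a). ∎

### D. An Interpolation Lemma

The lower bounds use a smooth matrix that fits all observations.

**Lemma 4.** Let $A$ be a filter of order $k$ with $d\ge2$. Suppose $X_0$ is supported on the rows $\{0,\dots,t-1\}^d$, where $t\le h$, and on $t'$ columns. Let $1\le L\le h/3$ be an integer with $pL^d\le c$. Then there is a random matrix $X$ with $\mathcal P_\Omega X=\mathcal P_\Omega X_0$ and
$$\mathbb E\|AX\|_*\le C\|X_0\|_F\sqrt{\Lambda pL^{d-2k}r_L},\qquad r_L=\min\{1+(t/L)^d,\ t'\}.$$

*Proof.* Write $|\cdot|_C$ for the $C^{k+d+1}$ norm, and let $\varphi$ be the bump from Appendix B.E.

*Cardinal functions.* For $(x,j)\in\Omega$, let
$$S=\{y\in\mathbb Z^d:\ 0<|y|_\infty\le L,\ (x+y,j)\in\Omega\}.$$
This is a Bernoulli set, independent of the entry $(x,j)$. Define
$$g_{xj}(u)=\varphi(u)\prod_{y\in S}\Big(1-\frac{L\langle u,y\rangle}{|y|^2}\Big).$$
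This function equals $1$ at $0$, vanishes on $S/L$, and satisfies $|g_{xj}|_C\le C\prod_{y\in S}(CL/|y|)$. We claim that, after a modification when $d=2$,
$$\mathbb E\big[(1+|S|)\,|g_{xj}|_C^2\big]\le C\Lambda.\tag{24}$$

Put $\kappa(y)=C_1pL^2/|y|^2$ with a large constant $C_1$. Since $1+|S|\le2^{|S|}$, the left side of (24) is at most $C\sum_S\prod_{y\in S}\kappa(y)$. For $d\ge3$, this is at most $C\exp(CpL^d)$, which proves (24).

For $d=2$, divide the offsets into annuli $2^i\le|y|_\infty<2^{i+1}$, with $0\le i\le I:=\lfloor\log_2L\rfloor$. Call $\min\{i,I-i\}$ the *depth* of an annulus. For small $c$, each annulus has $\kappa$-mass at most $1/4$.

If $|S|\ge2$, let $y$ be a shortest element of $S$, and let $y'$ have the largest depth among the other elements. Put $\tau=\operatorname{dist}(y',\mathbb Ry)$. When $\tau>0$, the factors for $y$ and $y'$ can be replaced by one affine function that equals $1$ at $0$ and vanishes at $y/L$ and $y'/L$. Its gradient has norm
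$$\frac{L|y-y'|}{|y|\tau}\le2\cdot\frac L{|y|}\cdot\frac L{|y'|}\cdot\frac{|y'|^2}{L\tau}.$$
Use the better of the two constructions. Up to a constant, this multiplies the contribution of $S$ by
$$\sigma(y,y')=\min\{1,\ |y'|^2/(L\tau)\}^2.$$

Annulus $i$ contains at most $C2^i(1+b)$ lattice points within distance $b$ of any line. Summing over dyadic $b$ gives, for fixed $y$,
$$\sum_{y'\text{ in annulus }i}\kappa(y')\sigma(y,y')\le C(2^{-i}+2^i/L)\le C2^{-D},$$
where $D$ is the depth of that annulus.

The remaining elements of $S$ lie in at most $2(D+1)$ annuli, so summing over them costs at most $e^{(D+1)/2}$. Summing over $y$ costs at most $I+1$. Including the sets with $|S|\le1$, the total is at most
$$C(I+1)\Big(1+\sum_{D\ge0}2^{-D}e^{(D+1)/2}\Big)\le C\log n.$$
This proves (24).

*The interpolant.* Let column $j$ of $X$ be the periodization of
$$\sum_{x:\,(x,j)\in\Omega}X_0(x,j)\,g_{xj}\big((\cdot-x)/L\big).$$
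Then $\mathcal P_\Omega X=\mathcal P_\Omega X_0$.

Group the points $x$ into cubes $Lb+\{0,\dots,L-1\}^d$ with $b\in\mathbb Z^d$. Before periodization, $X(y,j)=\sum_bG_{bj}(y/L-b)$, where each $G_{bj}$ is supported in $(-1,2)^d$. A cube containing an observed point $x$ has at most $1+|S|$ observations in column $j$. Cauchy–Schwarz and (24) therefore give
$$\mathbb E\sum_{b,j}|G_{bj}|_C^2\le C\Lambda p\|X_0\|_F^2.\tag{25}$$

*Its nuclear norm.* Fix a smooth cutoff $\varphi_1$ that equals $1$ on $[-1,2]^d$ and is supported in $(-3,3)^d$. Fourier expansion on $[-\pi,\pi]^d$ gives
$$G_{bj}(u)=\varphi_1(u)\sum_{\gamma\in\mathbb Z^d}C_\gamma(b,j)e^{i\gamma\cdot u},\qquad|C_\gamma(b,j)|\le\frac{C|G_{bj}|_C}{(1+|\gamma|)^{k+d+1}}.$$
Thus $X=\sum_\gamma\Psi_\gamma C_\gamma$, where column $b$ of $\Psi_\gamma$ is the periodization of $\varphi_1(u)e^{i\gamma\cdot u}$ sampled at $u=y/L-b$.

By Taylor's formula, the entries of $A\Psi_\gamma$ are at most $C(1+|\gamma|)^kL^{-k}$. This matrix has at most $CL^d$ nonzero entries per column and $C$ per row. Hence
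$$\|A\Psi_\gamma\|\le C(1+|\gamma|)^kL^{d/2-k}.$$
Each $C_\gamma$ has rank at most $Cr_L$, so
$$\|AX\|_*\le C\sqrt{r_L}\sum_\gamma\|A\Psi_\gamma\|\,\|C_\gamma\|_F\le CL^{d/2-k}\Big(r_L\sum_{b,j}|G_{bj}|_C^2\Big)^{1/2}.$$
Taking expectations and using (25) proves the lemma. ∎

### E. Proofs of Theorem 3(b) and Corollary 1

Let $x$ be the indicator of the lattice of spacing $D_0$ in a box of side $t\le h$, where $D_0$ divides $t$. Let $v$ be a unit vector that is constant on its $t'$ nonzero coordinates, and take $X_0=xv^T$. By (17), $\|AX_0\|_*=\|a\|_2\|X_0\|_F$. Lemma 4 and Markov's inequality give
$$\mathbb P\big(X_0\text{ solves (2)}\big)\le C\sqrt{\Lambda pL^{d-2k}r_L}.\tag{26}$$
For $(2D_0)^d\le\nu\le n_2$, (17) shows that Assumption 1 holds for both of the following choices:

1. $t=D_0\lceil(n_1/\nu)^{1/d}\rceil$ and $t'=n_2$;
2. $t=D_0\lfloor h/D_0\rfloor$ and $t'=\lceil(2D_0)^dn_2/\nu\rceil$.

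*Theorem 3(b).* Use choice 1 with $L=\lfloor p_c^{-1/d}\rfloor$. For large $n$, we have $L\le h/3$ and $L^d\le n/\nu$. Hence $r_L\le Cn/(\nu L^d)$. The right side of (26) is at most $C\sqrt{p/p_c}$, which is below $0.1$ for small $c$. ∎

*Corollary 1.* For the lower bound, there are three cases.

- If the first term of $p_*$ dominates, use choice 1 with $L=\lfloor p_*^{-1/d}\rfloor$.
- If the second dominates and $2s>1$, use choice 2 with the same $L$.
- If the second dominates and $2s\le1$, use choice 2 with $L=1$.

In each case, the right side of (26) is at most $C\sqrt{\Lambda p/p_*}$.

For the upper bound, we may assume $p_*\le1/2$, since otherwise the hypothesis is void. Apply Theorem 2 with $\ell=1/p_*$. By (4) and (6),
$$[B]^2\le C\ell^{2s},\qquad\|B\|_F^2\le Cn_1\max\{1,\ell^{2s-1}\}\log n.$$
Hence $\beta\le Cp_*\log n$, as required. ∎
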